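# UNIFORM INTERPOINT DISTANCES DO NOT IDENTIFY BROWNIAN MOTION, EVEN AMONG PROCESSES WITH BOUNDED DENSITY

Claude

*Autonomous unpublished manuscript*

> For square-integrable densities on $\mathbb R^k$ and any norm, two distributions coincide as soon as their two within-sample distance laws and their between-sample distance law do. We show that this principle fails for sample paths. There is a segment of distinct laws on $C[0,1]$, centered at Wiener measure and with densities at most 2 with respect to it, such that the uniform distance between independent paths from any two of them is distributed exactly as for two Brownian motions. The ends of the segment can be nearly mutually singular. The principle does hold, in every separable Banach space, for continuous densities of at most exponential growth with respect to a centered Gaussian measure, and for Gaussian laws that are not mutually singular.

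*AMS 2020 subject classifications.* Primary 62H05, 62R10; secondary 60G15, 60J65.

*Key words and phrases.* Interpoint distances, two-sample problem, Wiener measure, small ball probabilities.

## 1. Introduction.

Let $X,X'\sim F$ and $Y,Y'\sim G$ be independent. Maa, Pearl and Bartoszyński (1996) proved that

$$\|X-X'\|=_{\mathscr L}\|Y-Y'\|=_{\mathscr L}\|X-Y\| \tag{1}$$

forces $F=G$ for square-integrable densities on $\mathbb R^k$, whatever the norm. Their purpose was to fit a stochastic process by comparing observed paths with simulated ones. Their theorem applies to a path recorded at $k$ times. For whole paths, the natural substitute for Lebesgue measure is Wiener measure, and the maximum over coordinates becomes the uniform norm. We ask whether the theorem survives this passage.

Earlier work does not decide the question. In a separable Hilbert space, (1) implies $F=G$ by positive definiteness [Lyons (2013); Ziegel, Ginsbourger and Dümbgen (2024)], but no nonconstant continuous function of the uniform norm is positive definite [Misiewicz (1989)]. Betken, Marjanovic and Proksch (2025) extended the original argument to many distances on $\mathbb R^k$ and to compact manifolds, using volume regularity and Lebesgue differentiation. Davies (1971) found two measures that agree on all balls of a compact metric space. Embedded in $C[0,1]$, they satisfy (1), but this gives no densities. On a separable Banach space itself, balls determine measures [Preiss and Tišer (1991)]; see van Delft (2026) for a recent account.

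Our main result, Theorem 3, answers the question in the negative. One of the two laws can be Wiener measure, and the density of the other can be uniformly as close to 1 as we wish. In Section 2 we first prove two positive results, which show what a counterexample must avoid, and then give the construction. Section 3 draws the consequences for simulation-based inference.

## 2. Main results.

We use standard facts about Gaussian measures from Bogachev (1998). Besides the theorems of Fernique, Cameron–Martin and Feldman–Hájek, we need two inequalities. If $\gamma$ is centered Gaussian, $S$ is closed, convex and symmetric, and $\xi$ is a measurable linear functional, then

$$\gamma(S+x)\le\gamma(S),\qquad \gamma(S\cap\{|\xi|\le t\})\ge\gamma(S)\,\gamma\{|\xi|\le t\}. \tag{2}$$

The first is Anderson's inequality and the second is the Khatri–Šidák inequality.

**THEOREM 1.** *Let $\gamma$ be a centered Gaussian measure on a separable Banach space. Suppose that $F$ and $G$ have continuous densities $f$ and $g$ with respect to $\gamma$, both bounded by $Ce^{C\|x\|}$ for some $C$. Then* (1) *holds iff $F=G$.*

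PROOF. Let $W,W'\sim\gamma$ be independent. Then $M=(W+W')/2$ and $D=W-W'$ are independent. By Fernique's theorem and dominated convergence, as $s\downarrow0$,

$$\frac{P(\|X-Y\|\le s)}{P(\|D\|\le s)}=E\big[f(M+D/2)\,g(M-D/2)\,\big|\,\|D\|\le s\big]\longrightarrow E f(M)g(M).$$

The within-sample ratios tend to $Ef(M)^2$ and $Eg(M)^2$. Hence (1) gives $E(f(M)-g(M))^2=0$. The law of $M$ has the same support as $\gamma$, and by continuity $f=g$ there. The converse is immediate. □

The next proof is related to the small ball comparisons of Borell (1977) and Li (1992).

**THEOREM 2.** *If $F$ and $G$ are Gaussian measures on a separable Banach space and are not mutually singular, then* (1) *holds iff $F=G$. For the uniform norm on $C[0,1]$, the restriction to nonsingular pairs cannot be removed.*

PROOF. Let $\gamma_+$ and $\gamma_-$ be the laws of $X-X'$ and $Y-Y'$. Put $a=E(X-Y)$, let $\gamma$ be the law of $X-Y-a$, and let $S_s=\{\|x\|\le s\}$.

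By (2), conditioning $\gamma$ on $S_s$ makes $|\xi|$ stochastically smaller for each measurable linear functional $\xi$. Approximating $\xi$ in $L^2(\gamma)$ by continuous functionals therefore gives

$$E[\xi^2\mid S_s]\le E\xi^2,\qquad E[\xi^2\mid S_s]\to0,\qquad E[\cosh\xi\mid S_s]\to1. \tag{3}$$

The covariance of $\gamma$ is the average of those of $\gamma_+$ and $\gamma_-$. By the Feldman–Hájek theorem, $a$ lies in the Cameron–Martin space of $\gamma$, and

$$\frac{d\gamma_\pm}{d\gamma}=\prod_i(1\pm\delta_i)^{-1/2}\exp\Big(\frac{\pm\delta_i\xi_i^2}{2(1\pm\delta_i)}\Big),$$

where the $\xi_i$ are orthonormal linear functionals, $|\delta_i|<1$ and $\sum\delta_i^2<\infty$. The Schwarz and Jensen inequalities give

$$\frac{\sqrt{\gamma_+(S_s)\gamma_-(S_s)}}{\gamma(S_s)}\ge\prod_i(1-\delta_i^2)^{-1/4}\cdot\exp\Big(-\sum_i\frac{\delta_i^2\,E[\xi_i^2\mid S_s]}{2(1-\delta_i^2)}\Big).$$

Under (1), the left side is at most 1 by Anderson's inequality. Letting $s\downarrow0$ and using (3), we find that every $\delta_i$ is zero. Now (1) says that $\gamma(S_s-a)/\gamma(S_s)=1$. By the Cameron–Martin formula and (3), this ratio tends to $e^{-|a|^2/2}$, where $|a|$ is the Cameron–Martin norm. Thus $a=0$.

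For the last assertion, let $F$ and $G$ be the laws of $W(t)$ and $W(t^2)$, where $W$ is Brownian motion. The three differences in (1) are Brownian motions run with the clocks $2t$, $2t^2$ and $t+t^2$. Each clock maps $[0,1]$ onto $[0,2]$, so the three uniform norms have the same law. □

The time change alters the quadratic variation, so it cannot produce a density. To obtain one, we exploit the fact that the law of the midpoint $M$ in Theorem 1 is singular with respect to Wiener measure. Very close pairs of Brownian paths are mostly atypical, and deleting a set of small measure removes all but an exponentially small fraction of them. This leaves room to correct the distance laws one scale at a time with bounded densities.

From now on, $\gamma$ is Wiener measure on the continuous paths on $[0,1]$ that start at 0, and $\|\cdot\|$ is the uniform norm. For finite signed measures put

$$H(\mu,\nu)(s)=\iint 1\{\|x-x'\|\le s\}\,d\mu(x)\,d\nu(x'),\qquad Q(\mu)=H(\mu,\mu).$$

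We seek a bounded odd function $u\ne0$ with $Q(u\gamma)\equiv0$.

*Coordinates.* Let $\eta>0$ be small, and put $T=12\eta^2<1/2$ and $L=\eta^{-1/3}$. Split a path $x$ into a *head* and a *tail*,

$$z(t)=\eta^{-1}x(\eta^2t)\quad(0\le t\le12),\qquad b(t)=x(t)-x(T)\quad(T\le t\le1).$$

If $[l,r]$ is the $k$th dyadic subinterval of generation $j$ of an interval, $0\le k<2^j$, the corresponding Schauder coefficient of a path $v$ is

$$\xi_{jk}=\frac{2v((l+r)/2)-v(l)-v(r)}{\sqrt{r-l}}.$$

The head is described by $y_i=z(i)$, $1\le i\le12$, and by its coefficients on the twelve unit intervals. The tail is described by $\zeta=b(1)/\sqrt{1-T}$ and by its coefficients on $[T,1]$. Under $\gamma$, the $y_i$ form a Gaussian random walk, and all other coordinates are independent standard normal variables, independent of the walk.

Fix $K\ge1$ and three smooth functions:

- $\kappa$ is even, takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$;
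- $\vartheta$ takes values in $[0,1]$, vanishes on $(-\infty,3/4]$ and equals 1 on $[7/8,\infty)$;
- $\omega$ is odd, takes values in $[-1,1]$ and equals 1 on $[1/4,\infty)$.

Constants may depend on $K$, but never on $\eta$ or on the index $J$ introduced below.

*The tail measure.* Let $\tau$ have the following density with respect to the Brownian tail:

$$\kappa\Big(\frac\zeta K\Big)\prod_{j,k}\kappa\Big(\frac{\xi_{jk}}{K2^{j/4}}\Big)\prod_{j:\,2^j\ge\eta^{-3/2}}\vartheta\Big(2^{-j}\sum_k\xi_{jk}^2\Big).$$

It is carried by the set $\mathcal S$ of tails with $\sum_k\xi_{jk}^2\ge\frac34 2^j$ whenever $2^j\ge\eta^{-3/2}$.

*The head measures.* Let $\xi^*=2z(1/2)-z(1)$ be the first coefficient of the head. Let $\rho_0$ be the signed measure with density

$$\omega(K\xi^*)\prod_i\kappa(y_i/K)\prod\kappa\big(\xi_{jk}/(K2^{j/4})\big)$$

with respect to the Brownian head. The last product runs over all coefficients of the head.

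For $J\ge1$, let $\rho_J$ be the probability measure under which the head coordinates are independent, with the following laws. The variables $y_2,y_6,y_{10}$ have density proportional to $\kappa(2^Jy)$, and the other $y_i$ have density proportional to $\kappa(y)$. On each unit interval, $\xi_{jk}$ has density proportional to $\kappa(\xi/w_{jk})e^{-\xi^2/2}$, where

$$w_{jk}=\min(k+1,\,2^j-k)^{1/4}+2^{(j-2J)/4}.$$

Since $w_{jk}\ge1$ and $\sum_{j,k}e^{-w_{jk}^2/2}\le CJ$, the density of $\rho_J$ with respect to the Brownian head is at most $e^{CJ}$.

Under all these measures, the coefficients of generation $j$ are at most $C2^{j/4}$ in absolute value. Summing the Schauder series shows that heads and tails are uniformly bounded, and that they oscillate by at most $C2^{-\ell/4}$ on dyadic subintervals of generation $\ell$.

Under $\rho_J$ with $J\ge1$, at distance $v\le1$ from $i\in\{2,6,10\}$, generation $j$ contributes at most

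$$C\big[(1+2^jv)^{1/4}+2^{(j-2J)/4}\big]\,2^{-j/2}\min(1,2^jv)$$

to $|z|$. These terms sum to at most $C(v^{1/2}+2^{-J/2}v^{1/4})$. Hence there is a constant $A\ge1$ such that the difference $\Delta$ of two heads carried by $\rho_J$ satisfies

$$|\Delta|\le A\quad(J\ge0),\qquad|\Delta(t)|\le A\max(|t-i|^{1/2},2^{-J})\quad(J\ge1,\ i=2,6,10). \tag{4}$$

*Shifts.* For $i=2,6,10$, let $P_i$ be the trapezoid that equals 1 on $[i-1,i+1]$, vanishes outside $[i-2,i+2]$ and is linear in between. Define the truncated cusp

$$U_i(t)=3A\big(1-\max(|t-i|^{1/2},2^{-J})\big)_+ .$$

For $J\ge1$, an *admissible shift* is a function $h=\sum_i(\theta_iP_i+\iota_iU_i)$ with $0\le\theta_i\le4L$ and $\iota_i\in\{0,1\}$. For $J=0$, only $h=0$ is admissible. Note that $h(0)=h(12)=0$.

Let $\mu_{J,h}$ be the product of $\rho_J$, translated by $h$, and $\tau$, regarded as a measure on paths. All these measures are carried by a fixed ball $\{\|x\|\le B\}$. Moreover,

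$$d\mu_{J,h}/d\gamma\le e^{C(J+L^2)}\qquad(J\ge1). \tag{5}$$

Indeed, translation multiplies the density by $\exp(\int h'\,dz+\frac12\int h'^2)$. The trapezoids contribute $O(L^2)$ to the exponent. For the cusps, $\int U_i'^2\le CJ$, and $|\int U_i'\,dz|=|\int z\,dU_i'|\le CJ$ because $|z(t)|\le C\max(|t-i|^{1/2},2^{-J})$.

Finally, put $\lambda=\pi^2/4$ and $\delta=10^{-7}$. For independent Brownian tails $b,b'$, let

$$p^*(s)=\sup_{d\in\mathbb R}P\big(b\in\mathcal S,\ \|d+b-b'\|\le s\big).$$

For independent $y,y'$ with density proportional to $\kappa$, let

$$\Lambda(s)=E\iint1\{\|\eta(y-y')+b-b'\|\le s\}\,d\tau(b)\,d\tau(b').$$

The first lemma says that $\tau$ keeps the Brownian rate of close pairs at scale $L\eta$ and has exponentially fewer below scale $\eta$. The use of Gaussian concentration to build large sets that small balls nearly miss goes back to Preiss (1981) and Preiss, Riss and Tišer (2021).

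**LEMMA 1.** (i) *For all $s>0$, $p^*(s)\le2e^{-\lambda(1-T)/s^2}$.*

(ii) *If $\eta$ is small enough and $s\le2A\eta$, then $p^*(s)\le2e^{-(\lambda+2\delta)/s^2}$.*

(iii) *As $\eta\to0$, $\Lambda(s)\ge e^{-(\lambda+o(1))/s^2}$ uniformly for $L\eta/2\le s\le2L\eta$.*

PROOF. The classical alternating series for the maximum of $|W|$ gives

$$\tfrac12e^{-\lambda(1-T)/s^2}\le P(\|b-b'\|\le s)\le2e^{-\lambda(1-T)/s^2}. \tag{6}$$

Together with Anderson's inequality, this proves (i).

For (ii), choose $N=2^j$ with $(7200s^2)^{-1}<N\le(3600s^2)^{-1}$. Then $N\ge\eta^{-3/2}$ for small $\eta$. If $\|d+b-b'\|\le s$, each coefficient of $b-b'$ of generation $j$ is at most $4s\sqrt{2N}<1/10$ in absolute value. If also $b\in\mathcal S$, the vector of coefficients of $(b+b')/\sqrt2$ of generation $j$ has Euclidean length at least

$$\sqrt2\,\big(\sqrt{3/4}-1/20\big)\sqrt N>1.1\sqrt N.$$

This vector is standard normal in $\mathbb R^N$ and is independent of $b-b'$. It is that long with probability at most $e^{-N/200}\le e^{-3\delta/s^2}$. Thus the bound in (i) improves by this factor, and (ii) follows once $\lambda T\le\delta$.

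For (iii), note that $\Lambda(s)$ is at least the probability that $\|b-b'\|\le s-4\eta$ and that the density of $\tau$ equals 1 at both $b$ and $b'$. By repeated use of the second inequality in (2), the conditions $|\zeta|\le K$ and $|\xi_{jk}|\le K2^{j/4}$ cost only a constant factor. By the chi-square lower tail bound, some factor $\vartheta$ differs from 1 with probability at most $C\exp(-\eta^{-3/2}/256)$. This is negligible compared with the lower bound in (6), since $s^{-2}\le4\eta^{-4/3}$. As $\eta/s\to0$, (iii) follows. □

We next differentiate the distance laws. Integration by parts along a direction that moves the maximum at unit speed is a device from Malliavin calculus [Florit and Nualart (1995)]. A finite-dimensional form suffices here.

**LEMMA 2.** *Let $J\ge0$, let $h,h'$ be admissible shifts, and put $p=H(\mu_{J,h},\mu_{J,h'})$. Then $p$ is smooth on $(0,\infty)$, and for $r\ge0$ and $0<s\le1$,*

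$$|p^{(r)}(s)|+\int_{s/2}^s|p^{(r+1)}(t)|\,dt\le C_r\,2^{Jr}(s\eta)^{-C_r}\,p^*(s).$$

PROOF. Fix $s$, and let $D=x-x'$ be the difference of two paths carried by the two measures. Divide each of the twelve head intervals, and the tail interval, into $2^\ell$ equal cells. Since $L\eta\le1$, we can choose $2^\ell\le Cs^{-4}$ so that $D$ always oscillates by at most $s/10$ on each cell.

Describe $x$ by its coordinates before the shift. Fix $x'$ and the coefficients of $x$ of generation at least $\ell$. The remaining coordinates form a vector $\xi$ of dimension $13\cdot2^\ell$, in affine bijection with the values of $D$ at the nonzero cell endpoints. The measure factors between $\xi$ and the fixed variables. The signed density $f$ of $\xi$ is smooth and compactly supported.

Let $N(\xi)=\|D\|$, a Lipschitz function. Let $V(\xi)$ be the coordinate vector of the path that is linear on cells and equals $\omega(D(t)/s)$ at each cell endpoint $t$.

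Suppose that $\xi\in\operatorname{supp}f$ and $N(\xi)>s/2$. On a cell where $|D|$ comes within $s/10$ of $N(\xi)$, the sign of $D$ is constant and $|D|>s/4$. For small $|\varepsilon|$, replacing $\xi$ by $\xi+\varepsilon V(\xi)$ adds exactly $\varepsilon$ to $|D|$ on such cells, and changes it by at most $|\varepsilon|$ elsewhere. Therefore $V\cdot\nabla N=1$ almost everywhere on $\operatorname{supp}f\cap\{N>s/2\}$.

Put $\mathcal Lf=\operatorname{div}(Vf)$. If $\phi$ is a test function on $(s/2,\infty)$ and $\Phi(t)=\int_t^\infty\phi$, integration by parts gives

$$\int\phi(N)f\,d\xi=\int\Phi(N)\,\mathcal Lf\,d\xi.$$

The same holds with $\mathcal L^rf$ in place of $f$, since its support is no larger. Hence

$$\frac{d^r}{dt^r}\int_{\{N\le t\}}f\,d\xi=\int_{\{N\le t\}}\mathcal L^rf\,d\xi\qquad(t>s/2).$$

The absolute value of this function at $s$, and its total variation on $(s/2,s]$, are each at most $\int_{\{N\le s\}}|\mathcal L^rf|\,d\xi$.

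The dimension of $\xi$, and the components of $V$ with their derivatives of order at most $r$, are bounded by $C_r(s\eta)^{-C_r}$. It remains to estimate $\int_{\{N\le s\}}|\partial^\alpha f|\,d\xi$ for $|\alpha|\le r$, integrated over the fixed variables.

The density $f$ is the product of a head factor and a tail factor. Each derivative of the head factor of order at most $r$ has $L^1$ norm at most $C_r2^{Jr}$. This is because at most $r$ of its factors are differentiated, the others have $L^1$ norm at most 1, and only $y_2,y_6,y_{10}$ produce powers of $2^J$. Each such derivative of the tail factor is bounded by $C_rs^{-C_r}$ times the Gaussian density, and vanishes unless the conditions defining $\mathcal S$ hold for $j<\ell$.

Finally, $N\le s$ implies $\|d+b-b'\|\le s$, with $d$ determined by the heads. Integrating over the two tails first gives the factor $p^*(s)$, and integrating over the heads completes the bound. These bounds also justify integrating the derivative identities over the fixed variables, which proves smoothness. □

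Fix an integer $m\ge1$, to be chosen later. For a smooth function $R$ on $(0,\infty)$, define

$$[R]_J=\max_{0\le r\le m+2}\ 2^{-J(r-1)_+}\int_0^\infty|R^{(r)}(s)|\,e^{(\lambda+\delta)/s^2}\,ds.$$

Cover $(0,2A\eta]$ by the intervals $[t_{l+1},t_l]$, where $t_l^{-2}=(2A\eta)^{-2}+l$ and $l\ge0$. On each of them the exponential weight varies by a bounded factor. Lemmas 1(ii) and 2 therefore show that, for small $\eta$, every $p$ as in Lemma 2 satisfies

$$2^{-J(r-1)_+}\int_0^{2A\eta}|p^{(r)}(s)|\,e^{(\lambda+\delta)/s^2}\,ds\le C\sum_lt_l^{-C}e^{-\delta/t_l^2}\le\eta\qquad(r\le m+2). \tag{7}$$

The next lemma produces a prescribed discrepancy of either sign at scale $L\eta$, up to a slight blur. The price is a remainder that lives on much smaller scales.

**LEMMA 3.** *There are a constant $C_1$, independent of $m$, and random variables $M_J\in[0,4A2^{-J}]$, $J\ge1$, such that the following holds for all $\eta$ below a threshold depending only on $K$ and $m$. Let $J\ge1$, let $\psi$ be smooth and supported in $[L/3,2L]$, and put $a=\int|\psi'|$. Then there is a signed measure $\nu$, carried by $\{\|x\|\le B\}$, such that:*

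(i) *the image of $\nu$ under restriction of paths to $[1/2,1]$ is zero;*

(ii) $|d\nu/d\gamma|\le\sqrt a\,e^{C_1(J+L^2)}$;

(iii) *$Q(\nu)(s)=\Lambda(s)\,E\psi(s/\eta+M_J)+R(s)$ for all $s>0$, where $R$ is smooth, vanishes for $s\ge2A\eta$ and satisfies $[R]_J\le a$.*

PROOF. We may assume $a>0$. Define $\alpha$ and $\beta$ as signed mixtures of the measures $\mu_{J,h}$. In each, $h$ is the sum of three pieces, mixed according to the product of the weights in the table.

| | on $[0,4]$ | on $[4,8]$ | on $[8,12]$ |
|---|---|---|---|
| $\alpha$ | $\theta P_2+U_2$, weight $\psi'(\theta+3A)\,d\theta$ | $0$ or $P_6$, weights $1$ and $-1$ | $\theta P_{10}+U_{10}$, weight $d\theta$ on $[1,4L]$ |
| $\beta$ | $0$, weight $1$ | $\theta P_6+U_6$, weight $d\theta$ on $[1,4L]$ | $0$ or $P_{10}$, weights $1$ and $-1$ |

Both mixing measures have total mass zero. Their total variations are at most $8La$ and $8L$. Put

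$$\nu=2^{-1/2}\big(a^{-1/2}\alpha+a^{1/2}\beta\big).$$

Shifts do not affect the path after time $T$, which gives (i). Part (ii) follows from (5). We have

$$Q(\nu)=H(\alpha,\beta)+R,\qquad R=\tfrac12\big(a^{-1}Q(\alpha)+aQ(\beta)\big).$$

Two heads from $\alpha$ differ by at most $A+1$ on $[4,8]$. For $s\ge2A\eta$, the event $\|x-x'\|\le s$ is therefore unaffected by the choice between $0$ and $P_6$. The two weights cancel, so $Q(\alpha)(s)=0$. The interval $[8,12]$ does the same for $\beta$. By (7), $[R]_J\le64L^2\eta a\le a$ for small $\eta$.

To compute $H(\alpha,\beta)$, fix the two unshifted heads, with difference $\Delta$, and put

$$M=3A-\max_{|t-2|\le1}\big(U_2(t)+\Delta(t)\big).$$

By (4), $U_2+\Delta\le3A$ on $[1,3]$, and its value at $t=2$ is at least $3A-4A2^{-J}\ge A$. Thus $0\le M\le4A2^{-J}$. For $\theta\ge0$, the function $\theta P_2+U_2+\Delta$ is at least $-A$ everywhere and at most $\theta+A$ outside $[1,3]$. Consequently

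$$\max_{[0,4]}|\theta P_2+U_2+\Delta|=\theta+3A-M. \tag{8}$$

The same identity holds on the other two intervals, for either sign of $\Delta$, with some $M'\in[0,2A]$ in place of $M$.

Write $\sigma=s/\eta$. Integrate the indicator that the shifted heads are within $\sigma$ of each other against the mixing weights. The result is a product of three factors, one for each interval. By (8), the first is

$$\int\psi'(\theta+3A)\,1\{\theta+3A-M\le\sigma\}\,d\theta=\psi(\sigma+M).$$

For large $L$ it vanishes unless $L/4\le\sigma\le2L$. In that range each of the other two factors has the form

$$\int_1^{4L}\big(1\{\theta+3A-M'\le\sigma\}-1\{\theta-1+3A-M'\le\sigma\}\big)\,d\theta=-1.$$

So the product is $\psi(\sigma+M)$ for every $\sigma$. Let $M_J$ have the law of $M$ under $\rho_J\otimes\rho_J$. The variable $M$ is independent of the two values of $y_{12}$. Integrating over these values and over the tails supplies the factor $\Lambda(s)$, which proves (iii). □

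**THEOREM 3.** *Let $\gamma$ be Wiener measure and $\|\cdot\|$ the uniform norm on $[0,1]$. For every $\varepsilon>0$ there is an odd Borel function $u$, with $|u|\le1$ and $\gamma\{|u|=1\}>1-\varepsilon$, such that the probability measures*

$$F_c=(1+cu)\gamma,\qquad-1\le c\le1,$$

*have the following property. For any $c,c'\in[-1,1]$ and independent $X\sim F_c$ and $Y\sim F_{c'}$,*

$$\|X-Y\|=_{\mathscr L}\|W-W'\|,$$

*where $W$ and $W'$ are independent Brownian motions. In particular, any two of these measures satisfy* (1)*, although the total variation distance between $F_1$ and $F_{-1}$ exceeds $1-\varepsilon$.*

PROOF. Let $\eta_n=2^{-3n/2}$, so that $L_n=2^{n/2}$ and $L_n\eta_n=2^{-n}$. Write $\Lambda_n$ for the corresponding function $\Lambda$. We choose $K$, then $m$, and then a large starting index $n_0$.

*The starting measure.* Let $\mu=\mu_{0,0}$, formed with $\eta=\eta_{n_0}$. Its density $u_0$ is odd and bounded by 1. Choose $K$ so that all factors $\kappa$ in $u_0$ equal 1, and $|\omega(K\xi^*)|=1$, outside a set of probability less than $\varepsilon/2$. This choice does not depend on $\eta$. For large $n_0$, the factors $\vartheta$ also equal 1 outside a set of probability less than $\varepsilon/2$. Thus $\gamma\{|u_0|=1\}>1-\varepsilon$.

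For $s\ge A\eta_{n_0}$, the event $\|x-x'\|\le s$ does not depend on $\xi^*$, by (4). Since $\omega$ is odd, $Q(\mu)(s)=0$ there. By (7), $[Q(\mu)]_1\le1$. We shall cancel $Q(\mu)$ with measures $\nu_{n,J}$ from Lemma 3, indexed by $n>n_0$ and $J\ge1$.

*Separating the corrections.* Take four tent functions of height $5B$ with disjoint supports in $[1/2,1]$. Let $v_{n,J}$ be their combination with the integer coefficients

$$\lfloor\sqrt n\rfloor,\quad n-\lfloor\sqrt n\rfloor^2,\quad\lfloor\sqrt J\rfloor,\quad J-\lfloor\sqrt J\rfloor^2.$$

The functions $0$ and $\pm v_{n,J}$ are at mutual distances at least $5B$. By the Cameron–Martin formula, translating a measure carried by $\{\|x\|\le B\}$ by $v_{n,J}$ multiplies the bound on its density by at most $e^{C_2(n+J)}$. Here $C_2$ depends only on $B$. Fix $m$ so that

$$2^{m/2}\ge e^{C_1+C_2}. \tag{9}$$

*The recursion.* Let $\phi_n(s)=\phi(2^ns)$, $n\in\mathbb Z$, be a smooth partition of unity on $(0,\infty)$, with $\phi$ supported in $[1/2,2]$. Put $R_{n_0,1}=Q(\mu)/2$ and $a_{n_0,1}=1$, and put $R_{n_0,J}=0$ and $a_{n_0,J}=0$ for $J>1$.

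Suppose that $R_{k,J}$ and $a_{k,J}$ have been defined for $n_0\le k<n$, with $[R_{k,J}]_J\le a_{k,J}$. Set

$$g_{n,J}(\sigma)=-\frac{\phi_n(s)}{\Lambda_n(s)}\sum_{k=n_0}^{n-1}R_{k,J}(s)\quad\text{at }s=\eta_n\sigma,\qquad\bar a_{n,J}=\sum_{k=n_0}^{n-1}a_{k,J}.$$

The function $g_{n,J}$ is supported in $[L_n/2,2L_n]$.

For $s\ge A\eta_n$ we have $\Lambda_n=Q(\mu_{1,0})$, formed with $\eta=\eta_n$. Lemmas 1(i) and 2 thus bound the derivatives of $\Lambda_n$ of order at most $m+2$ by $e^{-(\lambda-o(1))/s^2}$ on the support of $\phi_n$. By Lemma 1(iii), those of $1/\Lambda_n$ are at most $e^{(\lambda+o(1))/s^2}$ there. Since $s^{-2}\ge4^n/4$ on that support, Leibniz's rule gives, for large $n_0$,

$$\int|g_{n,J}^{(r)}|\le\varepsilon_n\,2^{J(r-1)}\,\bar a_{n,J}\quad(1\le r\le m+2),\qquad\varepsilon_n=e^{-\delta4^n/8}. \tag{10}$$

We now undo the blur in Lemma 3. Let $\mathcal T_Jg(\sigma)=Eg(\sigma+M_J)$, and define

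$$g_{n,J,0}=g_{n,J},\qquad g_{n,J,l+1}=(1-\mathcal T_{J+2l})\,g_{n,J,l}.$$

In total the supports extend to the left by at most $4A$, so they stay in $[L_n/3,2L_n]$. The operators $\mathcal T_J$ commute with differentiation, and

$$\int|(1-\mathcal T_J)g|\le\min\Big(2\int|g|,\ \ 4A2^{-J}\int|g'|\Big).$$

If $l\ge m+1$, use the second bound for the last $m+1$ operators and the first for the others. If $l\le m$, use only the first. In both cases (10) gives

$$\int|g_{n,J,l}'|\le C\,\varepsilon_n\,\bar a_{n,J}\,2^{\,l-2l(m+1)}. \tag{11}$$

In particular $g_{n,J,l}\to0$ uniformly, so that $g_{n,J}=\sum_{l\ge0}\mathcal T_{J+2l}\,g_{n,J,l}$.

For $I\ge1$, apply Lemma 3 with $\eta=\eta_n$, index $I$, and the finite sum

$$\psi=\sum_{J+2l=I}g_{n,J,l}.$$

Call the resulting measure, number and remainder $\nu_{n,I}$, $a_{n,I}$ and $R_{n,I}$. This completes stage $n$.

*The size of the corrections.* Let $S_n=\sum_J2^{mJ}a_{n,J}$. By (11),

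$$S_n\le C\varepsilon_n\sum_J2^{mJ}\bar a_{n,J}\sum_{l\ge0}2^{-l}=2C\varepsilon_n\sum_{k=n_0}^{n-1}S_k.$$

Since $S_{n_0}=2^m$ and $\sum\varepsilon_n<\infty$, it follows that $S_n\le C'\varepsilon_n$ for $n>n_0$, with $C'$ independent of $n_0$.

Let $\tilde\nu_{n,J}$ be the translate of $\nu_{n,J}$ by $v_{n,J}$. By Lemma 3(ii) and (9),

$$|d\tilde\nu_{n,J}/d\gamma|\le S_n^{1/2}\,e^{C_12^n+C_2n}\le\sqrt{C'}\,e^{-\delta4^n/16+C_12^n+C_2n}\le1 \tag{12}$$

for all $n>n_0$ and all $J$, once $n_0$ is large.

*Cancellation.* By construction and Lemma 3(iii),

$$\sum_JQ(\nu_{n,J})=-\phi_n\sum_{k=n_0}^{n-1}\sum_JR_{k,J}+\sum_JR_{n,J}.$$

The function $R_{k,J}$ vanishes for $s\ge2A\eta_k$, and $2A\eta_k\le2^{-k-1}$ for large $n_0$. Hence $\sum_{n>k}\phi_nR_{k,J}=R_{k,J}$. Summing over $n$, we obtain

$$\sum_{n>n_0}\sum_JQ(\nu_{n,J})=-R_{n_0,1}=-\tfrac12Q(\mu). \tag{13}$$

All rearrangements are justified by (11) and by $\sup|R_{k,J}|\le a_{k,J}$.

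Let $w$ be the density of $\sum\tilde\nu_{n,J}$, and put

$$u(x)=u_0(x)+w(x)-w(-x).$$

This function is odd. The pieces of $u\gamma$ are carried by the disjoint balls of radius $B$ about $0$ and $\pm v_{n,J}$. So $|u|\le1$ by (12), and $|u|=1$ wherever $|u_0|=1$.

Two paths from different pieces differ by at most $2B$ on $[0,1/2]$, and by at least $3B$ somewhere on $[1/2,1]$. Their distance thus depends only on their restrictions to $[1/2,1]$. At least one of the two pieces comes from Lemma 3, so by part (i) of that lemma their cross term $H$ vanishes. Also, $Q$ is unchanged by translation, reflection and change of sign. By (13),

$$Q(u\gamma)=Q(\mu)+2\sum_{n,J}Q(\nu_{n,J})=0.$$

Finally, since $u$ is odd and $\gamma$ is symmetric, each $F_c$ is a probability measure and $H(u\gamma,\gamma)=0$. Therefore

$$H(F_c,F_{c'})=Q(\gamma)+(c+c')H(u\gamma,\gamma)+cc'Q(u\gamma)=Q(\gamma).$$

The total variation distance between $F_1$ and $F_{-1}$ is $\int|u|\,d\gamma>1-\varepsilon$. □

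REMARK 1. For small $c\ne0$, the density of $F_c$ lies between $1-|c|$ and $1+|c|$. No integrability condition on the densities can therefore replace continuity in Theorem 1. By that theorem, $u$ has no continuous version.

REMARK 2. The between-sample distance can even be stochastically smaller than both within-sample distances. Take a nonzero smooth $q\ge0$ with compact support in $(0,2A\eta_{n_0})$ and $[q]_1\le1$. Start the recursion from $R_{n_0,1}=(Q(\mu)+q)/2$. Then $Q(u\gamma)=-q$, so $H(F_1,F_{-1})-Q(F_{\pm1})=2q$.

REMARK 3. Theorem 3 also holds for Brownian motion in $\mathbb R^d$ with the norm $\max_i\sup_t|x_i(t)|$. Let $u$ depend on the first component only; the other components multiply $Q(u\gamma)$ by a function of $s$. We do not claim the result for other Gaussian reference measures or for other norms.

## 3. Application.

Maa, Pearl and Bartoszyński (1996) proposed two uses of (1): estimating a parameter by aligning the three distance laws, and testing equality by applying a three-sample test to distances from independent pairs. With whole paths and the uniform distance, both can fail in a dominated model with bounded likelihood ratios. In the family $\{F_c:|c|\le1/2\}$, every population criterion built from the three laws is constant in $c$. Every test based on distances from disjoint pairs has the same rejection probability as under the Brownian null, at every sample size.

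The difference that is missed can be large. In the proof of Theorem 3, $u(x)$ equals the sign of $2x(t/2)-x(t)$, with $t=\eta_{n_0}^2$, outside a set of Wiener measure less than $\varepsilon$. That sign distinguishes $F_1$ from $F_{-1}$ from a single path, with both error probabilities below $\varepsilon$.

Theorems 1 and 2 give model classes in which the three laws do identify the distribution. For example, let $dX=\nabla V(X)\,dt+dW$ in $\mathbb R^d$ with $X(0)=0$, where $V$ has bounded continuous first and second derivatives. By the formulas of Girsanov and Itô, the law of $X$ has the Wiener density

$$\exp\Big(V(x(1))-V(0)-\tfrac12\int_0^1\big(|\nabla V|^2+\operatorname{div}\nabla V\big)(x(t))\,dt\Big).$$

Theorem 1 therefore applies to any two such diffusions.

Outside such classes, one can retain two distances to a common reference path. Suppose that $G$ has full support in a separable Banach space, and let $Z\sim G$ be independent of the other variables. Suppose that the law of $(\|V_1-Z\|,\|V_2-Z\|)$ is the same for $(V_1,V_2)=(X,X')$, $(Y,Y')$ and $(X,Y)$. Then, for every bounded continuous $\phi$,

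$$\int\Big(\int\phi(\|x-z\|)\,d(F-G)(x)\Big)^2dG(z)=0.$$

By continuity in $z$, the measures $F$ and $G$ agree on all balls, and so they are equal by Preiss and Tišer (1991). In particular, such pairs of distances separate every $F_c$ with $c\ne0$ from Brownian motion.
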